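\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[square,comma,numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ar}{A^{(R)}}
\newcommand{\ac}{A^{(C)}}
\newcommand{\br}{B^{(R)}}
\newcommand{\bc}{B^{(C)}}
\newcommand{\bcr}{B^{(C)}_{(r)}}
\newcommand{\zr}{Z^{(R)}}
\newcommand{\zc}{Z^{(C)}}
\newcommand{\xr}{\hat{X}^{(R)}}
\newcommand{\xc}{\hat{X}^{(C)}}
\newcommand{\iid}{\overset{i.i.d.}{\sim}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Proof of Low-Rank Matrix Recovery from\\ Noisy Row-and-Column Measurements}
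\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the main theorem of Wagner and Zuk, which bounds the error of their SVLS algorithm for recovering a rank-$r$ matrix from noisy Gaussian combinations of its rows and columns. The proof consists of two lines of norm inequalities and one probabilistic fact: a Gaussian matrix has bounded distortion on a fixed subspace. A crude form of this fact is enough, and we derive it from Markov's inequality. No pseudoinverses, Johnson--Lindenstrauss lemma or sharp singular value estimates are needed. The argument covers the full range of parameters and also bounds the error in the spectral norm. We include short proofs of the two exact recovery theorems for noiseless measurements as well.
\end{abstract}

\noindent\textbf{Keywords:} low-rank matrix recovery, row and column measurements, subspace embedding, least squares

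\section{Introduction}

In the row-and-column recovery problem, a matrix $X$ of rank $r$ is to be estimated from $k$ linear combinations of its rows and $k$ linear combinations of its columns, all observed with noise. Wagner and Zuk \cite{WZ} proposed the Singular Value Least Squares (SVLS) algorithm for this task. It estimates the column space of $X$ from the column measurements, and then fits the row measurements within that space. Their main theorem \cite[Theorem 3]{WZ} treats combinations with Gaussian weights. It states that for $k\geq\max(4r,40)$, with probability greater than $1-5e^{-ck}$, the output $\hat X$ satisfies
\begin{equation}
\|X-\hat X\|_F\leq\sqrt{\frac rk}\Big[c^{(C)}\|\zc\|_2+c^{(R)}\|\zr\|_2\Big], \label{eq:WZ}
\end{equation}
where $\zc,\zr$ are the noise matrices and $c,c^{(C)},c^{(R)}$ are positive constants.

The goal of this paper is a simpler proof of eq.~(\ref{eq:WZ}). We never solve the least-squares problem, and use two observations instead. (i) The columns of the error lie in a subspace of dimension at most $2r$ which is determined before the rows are measured. The row measurements therefore see the whole error, and it is enough to bound the least-squares residual of the clean row measurements. (ii) The rows of this residual lie in the row space of $X$. The column measurements therefore see the whole residual, and what they see is no larger than a multiple of the noise. These observations are eq.~(\ref{eq:first}) and eq.~(\ref{eq:second}). The complete proof is in the Appendix, Section \ref{sec:proof_noisy}, and does not depend on our treatment of the noiseless case.

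\subsection{Prior Work}

We compare the existing arguments by the way they represent the error and by the probabilistic tools they require.

The proof in \cite{WZ} is the only proof of eq.~(\ref{eq:WZ}) that we know. It expresses $X-\hat X$ through the pseudoinverses of two Gaussian matrices and splits the result into three terms, each of which receives its own probabilistic estimate. The pseudoinverses are controlled by quoting sharp tail bounds for extreme singular values (see \cite{DS}). The middle term contains both pseudoinverses, and requires the Johnson--Lindenstrauss lemma in addition. We keep one step of that proof, the one-line truncation estimate \cite[Claim 1]{WZ}, which is proved again in eq.~(\ref{eq:truncation}).

Closely related estimators appear in the literature on sketching \cite{WLRT,FCRP,HMT}. For noise-free sketches of a general matrix, Tropp et al.\ \cite{TYUC} split the error into a range-finding part and a regression part, and compute moments of Gaussian pseudoinverses to bound each. Recent work weakens the assumptions on the sketch \cite{CEMT} and obtains sharp bounds in expectation \cite{EW} along the same division. Ma, St\"oger and Zhu \cite{MSZ} allow noisy sketches, for an estimator without rank truncation. They use an exact formula for an oblique projection and the least singular value of a truncated Haar unitary matrix, and their bound grows with the dimension of $X$. Our argument needs neither the division into two parts nor a formula for the error.

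The tools we use are standard. Embedding the joint span of the regressors and the target is the usual way to analyze sketched least squares; subspace embeddings go back to Sarl\'os \cite{Sarlos}, and the argument can be found in \cite{Woodruff}. The fact that a column sketch has to be well conditioned only on the row space underlies \cite{HMT} and \cite{WZ}, where it is expressed by a pseudoinverse. Lemma \ref{lem:gauss} is the classical net argument, as in \cite{BDDW}. Our contribution is Lemma \ref{lem:deterministic}, which links these two ideas through the least-squares residual and reduces the whole theorem to the embedding property.

\section{Preliminaries and Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$, $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The column space of $M$ is $\spn(M)$, and $M\iid G$ means that the entries of $M$ are independent with law $G$. The Singular Value Decomposition (SVD) of $B$ truncated to $r$ terms is $B_{(r)}$. By the Eckart--Young--Mirsky theorem \cite{Mirsky},
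\begin{equation}
\|B-B_{(r)}\|_2\leq\|B-M\|_2\qquad\text{whenever }\rank(M)\leq r. \label{eq:EY}
\end{equation}

Throughout, $X\in\R^{n_1\times n_2}$ is a fixed matrix of rank $r\geq1$ and $n=\max(n_1,n_2)$. Its SVD is $X=U\Sigma V^T$, where $U$ and $V$ have $r$ orthonormal columns. For design matrices $\ar\in\R^{k^{(R)}\times n_1}$ and $\ac\in\R^{n_2\times k^{(C)}}$, the data are
\begin{equation}
\br=\ar X+\zr,\qquad \bc=X\ac+\zc.
\end{equation}
Two random designs are studied in \cite{WZ}. In both, $\ar$ and $\ac$ are independent.
\begin{enumerate}
\item \textbf{Row and Column Matrix Completion (RCMC):} $\ar$ keeps each row of the identity matrix independently with probability $k/n_1$, and $\ac$ keeps each column of the identity matrix independently with probability $k/n_2$. Here we call $X$ \emph{$\mu$-incoherent} if the rows of $U$ and $V$ have squared norms at most $\mu r/n_1$ and $\mu r/n_2$, respectively.
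\item \textbf{Gaussian Rows and Columns (GRC):} $\ar,\ac\iid N(0,1)$.
\end{enumerate}
The noise matrices may be arbitrary fixed matrices, or random and independent of the design. More generally, we require only that
\begin{equation}
\ar\text{ is independent of }\bc,\qquad \ac\text{ is independent of }\br. \label{eq:independence}
\end{equation}
The proof in \cite{WZ} uses the same independence, and Example \ref{ex:adversary} shows that it cannot simply be dropped.

\begin{defn}
(Embedding) Let $0<a\leq b$. A matrix $A$ is an $(a,b)$-embedding of a subspace $S$ if $a\|x\|\leq\|Ax\|\leq b\|x\|$ for all $x\in S$.
\end{defn}

Taking $x=My$ and maximizing over unit vectors $y$, we see that such a matrix satisfies
\begin{equation}
a\|M\|_2\leq\|AM\|_2\leq b\|M\|_2\qquad\text{whenever }\spn(M)\subseteq S. \label{eq:embedding}
\end{equation}

\section{Algorithms for Recovery of $X$}

We recall the two algorithms of \cite{WZ}. Both receive $\ar,\ac,\br,\bc$ and $r$.

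\subsection{Noiseless Case}

With exact measurements, it is enough to solve a linear system.

\begin{algorithm}[H]
\caption{}\label{alg:noiseless}
\begin{enumerate}
\item Let the columns of $\hat U$ be a basis of $\spn(\bc)$.
\item Solve $\ar\hat UY=\br$ and return $\hat X=\hat UY$.
\end{enumerate}
\end{algorithm}

\subsection{General (Noisy) Case}

With noise, the basis comes from a truncated SVD and the system is solved by least squares. Ties in an SVD are broken by any fixed measurable rule.

\begin{algorithm}[H]
\caption{SVLS}
\begin{enumerate}
\item Let the columns of $\hat U$ be the top $r$ left singular vectors of $\bc$.
\item Set $\xr=\hat U\hat Y$, where $\hat Y$ minimizes $\|\br-\ar\hat UY\|_F$.
\item Obtain $\xc$ in the same way with rows and columns exchanged, starting from the matrix $\hat V$ of the top $r$ right singular vectors of $\br$.
\item Return the matrix $\hat X\in\{\xr,\xc\}$ with the smaller value of $\|\ar\hat X-\br\|_F^2+\|\hat X\ac-\bc\|_F^2$.
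\end{enumerate}
\end{algorithm}

\section{Performance Guarantees}

Theorems \ref{thm:GRC}--\ref{thm:noisy} are numbered as their counterparts in \cite{WZ}. The main one is Theorem \ref{thm:noisy}.

\subsection{Noiseless Case}

Here $\zr,\zc=0$ and $\hat X$ is the output of Algorithm \ref{alg:noiseless}. The proofs are in the Appendix, Sections \ref{sec:proof_GRC} and \ref{sec:proof_RCMC}.

\begin{thm}\label{thm:GRC}
In the GRC model with $k^{(R)},k^{(C)}\geq r$, we have $\hat X=X$ almost surely.
\end{thm}

\begin{thm}\label{thm:RCMC}
In the RCMC model, if $X$ is $\mu$-incoherent then $\Prob(\hat X=X)\geq1-2re^{-k/(\mu r)}$. In particular, if $\beta>1$ and $k>2\beta\mu r\log n$, then $\Prob(\hat X=X)\geq 1-2n^{-\beta}$.
\end{thm}

This gives \cite[Theorem 2]{WZ}, whose failure bound is $6\min(n_1,n_2)^{-\beta}$, with the value $C_R=\sqrt2$ for the constant appearing there.

\subsection{General (Noisy) Case}

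We now state the main result (proof in the Appendix, Section \ref{sec:proof_noisy}).

\begin{thm}\label{thm:noisy}
There is an absolute constant $C$ with the following property. Consider the GRC model with $k^{(R)}=k^{(C)}=k\geq4r$ and any noise satisfying (\ref{eq:independence}). With probability at least $1-4(3/4)^k$, the output $\hat X$ of SVLS satisfies
\begin{equation}
\|X-\hat X\|_F\leq\sqrt{2r}\,\|X-\hat X\|_2\leq C\sqrt{\frac rk}\Big[\|\zc\|_2+\|\zr\|_2\Big]. \label{eq:main}
\end{equation}
\end{thm}

Eq.~(\ref{eq:WZ}) follows with $c=\log(4/3)$ and $c^{(C)}=c^{(R)}=C$, and the condition $k\geq40$ is not needed. We also recover the consequence for Gaussian noise \cite[Corollary 1]{WZ}.

\begin{cor}\label{cor:gaussian}
Suppose in addition that $k\leq n$ and that $\zr,\zc\iid N(0,\tau^2)$ are independent of the design. Then $\|X-\hat X\|_F\leq40C\sqrt{\tau^2nr/k}$ with probability at least $1-4(3/4)^k-e^{-2n}$.
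\end{cor}

No bound of the form (\ref{eq:WZ}) can hold for noise that is chosen with knowledge of both design matrices:

\begin{example}\label{ex:adversary}
Let $r=1$ and $n_1,n_2>k$. Both $\ar$ and $(\ac)^T$ have a nontrivial kernel, so almost surely, for every small $\epsilon>0$, there are unit vectors $u,v$ with $\|\ar u\|=\|v^T\ac\|=\epsilon$. Put $X'=uv^T/\epsilon$, $\zr=\ar(X'-X)$ and $\zc=(X'-X)\ac$. SVLS receives exact measurements of $X'$ and returns $X'$. As $\epsilon\to0$, the noise stays bounded and the error tends to infinity.
\end{example}

\section{Discussion}

We showed that the stability of SVLS follows from a single property of each design matrix, namely bounded distortion on one subspace of dimension at most $2r$. The same event controls both candidates $\xr$ and $\xc$, so the rule for choosing between them plays no role. The Gaussian distribution enters only through Lemma \ref{lem:gauss}, and any other ensemble that embeds a fixed subspace with high probability yields a corresponding bound.

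We chose the constants to make the proof easy to check, and the resulting value of $C$ is large. Remark \ref{rem:constants} reduces it by three orders of magnitude, using the singular value bounds that are quoted in \cite{WZ}. Our argument does not settle the noisy RCMC model, since row sampling need not embed a subspace that has been perturbed by arbitrary noise.

\section{Appendix}

\subsection{Proofs for Noiseless GRC Case}\label{sec:proof_GRC}

\begin{lem}\label{lem:exact}
If there is no noise and $\rank(\ar U)=\rank(V^T\ac)=r$, then Algorithm \ref{alg:noiseless} returns $X$.
\end{lem}

\begin{proof}
Since $\bc=U\Sigma(V^T\ac)$, we have $\spn(\hat U)=\spn(U)$, so the linear system has a solution. For any solution, the columns of $X-\hat X$ lie both in $\spn(U)$ and in the kernel of $\ar$. These subspaces meet only at $0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:GRC}}

\begin{proof}
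The leading $r\times r$ minors of $\ar U$ and $V^T\ac$ are nonzero polynomials in the entries of $\ar$ and $\ac$. Almost surely neither vanishes, and Lemma \ref{lem:exact} applies.
\end{proof}

\subsection{Proofs for Noiseless RCMC Case}\label{sec:proof_RCMC}

In \cite{WZ} the rank condition is deduced from concentration of an operator norm, by Talagrand's inequality. The bound below also follows from the matrix Chernoff inequality \cite{Tropp}. Since only the rank matters, we can instead follow its expectation, as is done for random samples from a matroid \cite{Karger,CCV}.

\subsection*{Proof of Theorem \ref{thm:RCMC}}

\begin{proof}
Let $u_1,\dots,u_{n_1}\in\R^r$ be the rows of $U$. For a set $J$ of indices, let $Q_J$ be the orthogonal projection onto $\{u_j:j\in J\}^\perp$, let $d(J)$ be its rank, and let $N(J)$ be the number of indices $i$ with $Q_Ju_i\neq0$. By incoherence,
\[
d(J)=\|UQ_J\|_F^2=\sum_i\|Q_Ju_i\|^2\leq\frac{\mu r}{n_1}N(J).
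\]
Let $J$ contain each index independently with probability $p$, and put $f(p)=\Exp\, d(J)$. The expectation is affine in the inclusion probability of each single index, so the chain rule gives
\begin{align*}
f'(p)&=\sum_i\Exp\big[d(J\cup\{i\})-d(J\setminus\{i\})\big]\\
&\leq\sum_i\Exp\big[d(J\cup\{i\})-d(J)\big]=-\Exp\, N(J)\leq-\frac{n_1}{\mu r}f(p).
\end{align*}
As $f(0)=r$, we get $\Prob(\rank(\ar U)<r)\leq f(k/n_1)\leq re^{-k/(\mu r)}$. The same holds for $V^T\ac$, and Lemma \ref{lem:exact} gives the first assertion. The second follows from $rn^{-2\beta}\leq n^{-\beta}$.
\end{proof}

\subsection{Proofs for Noisy GRC Case}\label{sec:proof_noisy}

The first lemma is deterministic and contains the whole analysis of the algorithm.

\begin{lem}\label{lem:deterministic}
Suppose that $\ar$ is an $(a,b)$-embedding of $S=\spn(X)+\spn(\hat U)$, and that $(\ac)^T$ is an $(a,b)$-embedding of $S'=\spn(X^T)+\spn(\hat V)$. Then the output of SVLS satisfies
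\[
\|X-\hat X\|_2\leq\frac{2b}{a^2}\Big[\|\zc\|_2+\|\zr\|_2\Big].
\]
\end{lem}

\begin{proof}
The matrix $D=X\ac-\bcr$ has its columns in $S$, and by eq.~(\ref{eq:EY}) with $M=X\ac$,
\begin{equation}
\|D\|_2\leq\|\zc\|_2+\|\bc-\bcr\|_2\leq2\|\zc\|_2. \label{eq:truncation}
\end{equation}
Let $P$ be the orthogonal projection onto $\spn(\ar\hat U)$, and let $E=(I-P)\ar X$. The least-squares step says that $\ar\xr=P\br$. The columns of $X-\xr$ lie in $S$, so by eq.~(\ref{eq:embedding}),
\begin{equation}
a\|X-\xr\|_2\leq\|\ar X-P\br\|_2=\|E-P\zr\|_2\leq\|E\|_2+\|\zr\|_2. \label{eq:first}
\end{equation}
The rows of $E$ are combinations of rows of $X$, so they lie in $S'$. Also $(I-P)\ar\bcr=0$, because $\spn(\bcr)\subseteq\spn(\hat U)$. Applying eq.~(\ref{eq:embedding}) to $E^T$ and to $D$, we get
\begin{equation}
a\|E\|_2\leq\|E\ac\|_2=\|(I-P)\ar D\|_2\leq b\|D\|_2\leq2b\|\zc\|_2. \label{eq:second}
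\end{equation}
Together these give $\|X-\xr\|_2\leq\frac{2b}{a^2}\|\zc\|_2+\frac1a\|\zr\|_2$. Since $\frac1a\leq\frac{2b}{a^2}$, the asserted bound holds for $\xr$. The hypothesis and the bound are unchanged by transposing the problem, so the bound holds for $\xc$ too.
\end{proof}

The second lemma is standard. We prove it in order to keep the argument self-contained.

\begin{lem}\label{lem:gauss}
Let $A\in\R^{k\times m}$ with $A\iid N(0,1)$, and let $S\subseteq\R^m$ be a fixed nonzero subspace with $\dim S\leq k/2$. With probability at least $1-2(3/4)^k$, the matrix $A$ is a $(\sqrt k/200,\,5\sqrt k)$-embedding of $S$.
\end{lem}

\begin{proof}
Put $G=A/\sqrt k$. For a unit vector $x$, the variable $\xi=k\|Gx\|^2$ is $\chi^2_k$, so $\Exp\, e^{\lambda\xi/2}=(1-\lambda)^{-k/2}$ for $\lambda<1$. For $t>0$ and $\lambda=1-t^{-2}$, Markov's inequality gives
\[
\Prob(\lambda\xi\geq\lambda kt^2)\leq\big(te^{(1-t^2)/2}\big)^k.
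\]
For $t=4$ and $t=1/100$ the right side is less than $60^{-k}$. Hence $1/100\leq\|Gx\|\leq4$, except with probability at most $2\cdot60^{-k}$.

Let $\mathcal N$ be a maximal set of unit vectors in $S$ with pairwise distances greater than $1/1000$. The balls in $S$ of radius $1/2000$ around these vectors are disjoint and lie in a ball of radius $2001/2000$. Comparing volumes, $|\mathcal N|\leq2001^{k/2}\leq45^k$. So with probability at least $1-2(45/60)^k$, we have $1/100\leq\|Gx\|\leq4$ for all $x\in\mathcal N$.

Assume this event, and let $L$ be the maximum of $\|Gy\|$ over unit vectors $y\in S$. Each such $y$ is within $1/1000$ of a point of $\mathcal N$. Therefore $L\leq4+L/1000$, which gives $L\leq5$, and then $\|Gy\|\geq1/100-5/1000=1/200$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:noisy}}

\begin{proof}
The subspace $S$ in Lemma \ref{lem:deterministic} has dimension at most $2r\leq k/2$. It is determined by $\bc$, which is independent of $\ar$. Conditioning on $\bc$, we may therefore apply Lemma \ref{lem:gauss} to $\ar$ and $S$. Conditioning on $\br$ instead, we may apply it to $(\ac)^T$ and $S'$. By a union bound, with probability at least $1-4(3/4)^k$ the hypothesis of Lemma \ref{lem:deterministic} holds with $2b/a^2=4\cdot10^5/\sqrt k$. Finally, $\rank(X-\hat X)\leq2r$ gives $\|X-\hat X\|_F\leq\sqrt{2r}\,\|X-\hat X\|_2$. This proves eq.~(\ref{eq:main}) with $C=4\sqrt2\cdot10^5$.
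\end{proof}

\begin{rem}\label{rem:constants}
One may replace Lemma \ref{lem:gauss} by the following result \cite[Theorem II.13]{DS}: for $d\leq k$ and $t>0$, all singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$. In an orthonormal basis of $S$, the restriction of $A$ to $S$ is such a matrix with $d\leq k/2$. The choice $t=\sqrt k/6$ allows $a=\sqrt k/8$ and $b=2\sqrt k$. Thus eq.~(\ref{eq:main}) holds with $C=256\sqrt2$ and probability at least $1-4e^{-k/72}$.
\end{rem}

\subsection*{Proof of Corollary \ref{cor:gaussian}}

\begin{proof}
Each noise matrix is distributed as $\tau$ times a submatrix of a $16n\times n$ standard Gaussian matrix. By Lemma \ref{lem:gauss} with $S=\R^n$, both have spectral norm at most $20\tau\sqrt n$, except with probability at most $4(3/4)^{16n}<e^{-2n}$. Substitute this into eq.~(\ref{eq:main}).
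\end{proof}

\end{document}
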